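# Aligned Multi Objective Optimization at the Rate of the Best Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ convex objectives share a minimizer, some weighted sums of them can be far easier to optimize than others. We show that not knowing the best weights costs only logarithmic factors. Given the optimal values and a bound $R$ on the initial distance, our randomized algorithm makes $N\cdot\mathrm{polylog}(mN)$ forward and backward passes. Its output has gap at most $\beta_wR^2/N^2$ for *every* weighting $w$ at once, where $\beta_w$ is the smoothness constant of that weighted sum. This is the optimal rate for a single function. With restarts, the algorithm converges linearly at the accelerated rate $\sqrt{\kappa_\star}$ of the best-conditioned weighting. In particular, it solves a consistent linear system as fast as an accelerated method that is given the optimal row scaling, improving a $\kappa_\star^{3/2}$ dependence to $\sqrt{\kappa_\star}$. We also prove that our main guarantee requires both randomization and the optimal values.

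## 1 Introduction

A model with several losses is usually trained on a weighted sum of them, and the weights are found by search. Tuned fixed weights are a strong baseline (Xin et al., 2022), but the search is out of reach when there are many losses.

Efroni et al. (2025a) isolated the case in which the weights affect only the speed of training. In *aligned multi-objective optimization* (AMOO), the objectives have a common minimizer. They proved linear convergence of gradient descent with curvature-based weights, and left the optimal rates open. Their method computes $m$ Hessians and solves a semidefinite program at each step. Later methods use the optimal values in place of Hessians (Efroni et al., 2025b; Kretzu et al., 2025). None of these rates is accelerated. They also depend on a common smoothness bound for the individual objectives, although an average of the objectives can be $m$ times smoother.

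This leads to our question: *can an optimizer that pays only for ordinary forward and backward passes be as fast as an optimal method run on the best weighting in hindsight?* We prove that it can, up to logarithmic factors. One run of our algorithm, `BUDGET-AGD`, attains the optimal rate for all weightings simultaneously. It needs no Hessians, Jacobians or smoothness constants, and it tolerates approximate alignment. We complement this with three lower bounds.

## 2 Aligned Objectives and Their Weightings

Let $F=(f_1,\dots,f_m)$ be convex functions on $\mathbb R^n$, and let $\nabla f_i$ denote the gradient or a fixed choice of subgradient. Write $f_w=\sum_iw_if_i$ and $\nabla f_w=\sum_iw_i\nabla f_i$. The objectives are aligned if their set $X_\star$ of common minimizers is nonempty.

As in Kretzu et al. (2025), we take the optimal values to be known, and we subtract them. We allow errors in these values and in the alignment. Formally, we assume that all $f_i\ge0$, and that we are given $x_0$, $R>0$ and $\xi\in\mathbb R_+^m$ for which some $x_\star$ satisfies
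$$\|x_0-x_\star\|\le R,\qquad f_i(x_\star)\le\xi_i\quad\forall i\in[m].\tag{1}$$
Exact AMOO is the case $\xi=0$.

We measure cost in **passes**. A pass at a point $x$ returns one of the following:

- the values $F(x)$;
- one weighted gradient $\nabla f_v(x)$, for a chosen $v\in\mathbb R^m$;
- the vector $(\langle\nabla f_i(x),u\rangle)_{i\in[m]}$, for a chosen $u\in\mathbb R^n$.

With automatic differentiation, each costs a constant multiple of one evaluation of $F$ (Griewank and Walther, 2008). The whole Jacobian can take $m$ passes.

For $w\in\mathbb R_+^m$ and $\beta,\gamma\ge0$, call $f_w$ **$(\beta,\gamma)$-smooth** if
$$f_w(y+u)\le f_w(y)+\langle\nabla f_w(y),u\rangle+\tfrac\beta2\|u\|^2+\gamma\qquad\forall y,u.$$
Let $\beta_w\in[0,\infty]$ be the least $\beta$ that works with $\gamma=0$. The parameter $\gamma$ serves only to cover nonsmooth objectives. Two examples show why $\beta_w$ is the right benchmark.

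**The Hidden Basis Example.** Let $f_i(x)=\frac12\langle a_i,x-x_\star\rangle^2$ with unit vectors $a_i$, of which an unknown $n$ form an orthonormal basis. Unit weights on that basis give condition number $1$. Equal weights can give condition number $m-n+1$. The rate of Efroni et al. (2025a) is governed by $\beta/\mu_\star$, where $\beta$ bounds the individual smoothness constants and
$$\mu_\star=\inf_x\max_{w\in\Delta_m}\lambda_{\min}(\nabla^2f_w(x)),$$
with $\Delta_m$ the simplex. Here $\beta/\mu_\star=n$, since every such Hessian has trace one. Thus both baselines miss the best weighting by a polynomial factor.

**The Rescaling Example.** Multiply one objective in the previous example by a large constant. Then $\beta/\mu_\star$ grows without bound (for $n\ge2$), although the family $\{f_w:w\ge0\}$ is unchanged. Our benchmark and our algorithm are invariant under such rescalings.

## 3 Optimal Adaptive Condition Number & The `BUDGET-AGD` Algorithm

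We let the benchmark choose a different weighting at each point, and credit it for both growth and smoothness.

**Definition 1 (Optimal Adaptive Condition Number).** For aligned objectives with optimal values zero,
$$\kappa_\star:=\sup_{x\notin X_\star}\ \inf_{w\ge0,\ f_w(x)>0}\ \frac{\beta_w\,\mathrm{dist}(x,X_\star)^2}{2f_w(x)}.$$

If some $f_w$ is $\mu_w$-strongly convex, then $\kappa_\star\le\beta_w/\mu_w$.

Two natural approaches fall short. Minimizing a smoothed maximum of the normalized objectives treats them one at a time. It yields $\sum_iw_i\beta_{e_i}$ in place of $\beta_w$, which is $n$ times larger in the hidden basis example. Projecting onto all $m$ linearized constraints, as level methods do, avoids this loss. However, it needs the whole Jacobian and a quadratic program at every step.

Our algorithm gives each objective a *budget* $U_i$. It takes accelerated steps on $\sum_i(f_i/U_i)^p$, which keeps $f_i\le U_i$, while it shrinks the budgets geometrically. This sum may be far too curved for the step size. In that case the algorithm keeps the step size and raises the budgets of the objectives responsible. The main point of the analysis is that these raises are cheap under every smooth weighting.

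For an integer $N\ge1$, $\delta\in(0,\frac12]$ and a sufficiently large absolute constant $C$, set
$$p=\Big\lceil C\ln\frac{mN}\delta\Big\rceil,\quad\alpha=\frac1{400Np^2},\quad\eta=\alpha^2R^2,\quad\rho=\sqrt{18p^3\eta},\quad T=\Big\lceil\frac{2p}\alpha\ln(4N^2)\Big\rceil.$$
We use the conventions $0/0=0$ and $b/0=\infty$ for $b>0$. The subroutine `PACK` is given in Section 3.1.

> **Algorithm 1: `BUDGET-AGD`**
>
> Initialize $x=z=x_0$ and $U_i=2f_i(x_0)$. Repeat $T$ times, then return $x$:
>
> 1. Set $V_i=\max\{(1-\alpha/p)U_i,\ 2\xi_i\}$ and $y=(1-\alpha)x+\alpha z$. Write $b_i=f_i(y)$ and $g_i=\nabla f_i(y)$.
> 2. Let $\mathcal L=\{i:b_i>V_i/4\}$. For $i\in\mathcal L$, put $a_i=\rho g_i/b_i$ and $c_i=\min\{(b_i/V_i)^p,4\}$.
> 3. Compute $(\psi,\mathcal B)=\texttt{PACK}\big((a_i,c_i)_{i\in\mathcal L}\big)$.
> 4. Set $h=-\eta p\sum_{i\in\mathcal L}\psi_ig_i/b_i$, $\ x^+=y+h$ and $z^+=z+h/\alpha$.
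> 5. For $i\in\mathcal L$, put $s_i=p\langle g_i,h\rangle/b_i$. Let $\mathcal G=\{i\in\mathcal L\setminus\mathcal B:|s_i|\le\frac12\}$.
> 6. For $i\in\mathcal G$, set $U_i^+=\max\{V_i,\ f_i(x^+)(\psi_i(1+s_i))^{-1/p}\}$. For all other $i$, set $U_i^+=\max\{V_i,\ 2f_i(x^+)\}$.
> 7. Replace $(x,z,U)$ by $(x^+,z^+,U^+)$.

The vectors $g_i$ and $a_i$ are never formed. They are accessed only through passes at $y$.

**Theorem 2 (Simultaneous Convergence of `BUDGET-AGD`).** Let $f_1,\dots,f_m\ge0$ be convex and satisfy (1). With probability at least $1-\delta$, Algorithm 1 makes $O(Np^8)$ passes and its output $\hat x$ has the following property. For all $w\in\mathbb R^m_+$ and all $\beta,\gamma$ such that $f_w$ is $(\beta,\gamma)$-smooth,
$$f_w(\hat x)\le4\langle w,\xi\rangle+\frac{\beta R^2}{N^2}+O(Np^6)\,\gamma.$$
In particular, in exact AMOO, $f_w(\hat x)\le\beta_wR^2/N^2$ for every $w\ge0$.

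Throughout, $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of the logarithms of $m$, $1/\delta$ and the number of passes.

**Corollary 3 (Rates in Exact AMOO).** Let $\xi=0$. Each statement holds with probability at least $1-\delta$.

**(a) Hölder and Lipschitz objectives.** For all $w\ge0$, $q\in[0,1]$ and $L$ such that $\|\nabla f_w(x)-\nabla f_w(y)\|\le L\|x-y\|^q$ for all $x,y$, the same output satisfies $f_w(\hat x)=\tilde O(LR^{1+q}N^{-(1+3q)/2})$.

**(b) Linear rate.** Given $\kappa\ge\max\{\kappa_\star,1\}$, restarts reach distance $2^{-K}R$ from $X_\star$ in $\tilde O(\sqrt\kappa\,K)$ passes.

**(c) Self-concordant objectives.** Suppose, as in Efroni et al. (2025a), that the $f_i$ are $\beta$-smooth and $M_f$-self-concordant, with $\mu_\star>0$. Given these constants, distance $2^{-K}R$ is reached in
$$\tilde O\Big(\sqrt{\beta/\mu_\star}\,\big(K+(M_f\sqrt\beta R)^{1/2}\big)\Big)\ \text{ passes.}$$

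**(d) Linear systems.** Let $Ax=b$ be consistent, where $A$ has no zero row or column. Suppose $A^\top D^2A$ has condition number at most $\kappa$ for some diagonal $D\succeq0$. Given $\kappa$ but not $D$, the distance to the solution can be reduced by a factor $2^K$ in $\tilde O(\mathrm{nnz}(A)\sqrt\kappa\,K)$ real arithmetic operations. The same holds for a feasible system $Ax\le b$ with solution set $X_\star$, if $DA\ne0$ and $\|DA\|\,\mathrm{dist}(x,X_\star)\le\sqrt\kappa\,\|D(Ax-b)_+\|$ for all $x$.

In the setting of (c), Efroni et al. (2025a) need order $(\beta/\mu_\star)K$ iterations after an initial phase whose length grows as $\sqrt mM_fR$. They use Hessians where we use optimal values. For the equations in (d), the best previous bound of this form that we know is $\tilde O(\mathrm{nnz}(A)(\kappa^{3/2}+\sqrt\kappa K))$ (Jambulapati et al., 2023).

### 3.1 Implementing the Weight Selection

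Step 3 would ideally take $\psi_i=c_i$. For the step to be stable, however, $\sum_i\psi_ia_ia_i^\top$ must have small norm. `PACK` raises the weights toward their caps $c_i$ and freezes those that threaten this bound. Write $\tau=4^{-p}$ and $\psi(\mathcal S)=\sum_{i\in\mathcal S}\psi_i$.

> **Algorithm 2: `PACK`**
>
> Inputs: vectors $a_i$ and caps $c_i\in(\tau,4]$, for $i\in\mathcal L$.
>
> 1. Estimate each $\|a_i\|^2$. If the estimate exceeds $1/(2m\tau)$, put $i$ in $\mathcal B$ with $\psi_i=0$. Otherwise put $i$ in $\mathcal A$ with $\psi_i=\tau$.
> 2. For each of $2p+2$ *levels*, set $\psi_i\leftarrow\min\{2\psi_i,c_i\}$ for $i\in\mathcal A$, and then repeat:
>    - Let $M=\sum_{i\in\mathcal A}\psi_ia_ia_i^\top$. Compute estimates $\sigma_i$ of $\|M^pa_i\|^2$ and let $S=\sum_{i\in\mathcal A}\psi_i\sigma_i$. If $S\le2$, end the level.
>    - Sort $\mathcal A$ by decreasing $\sigma_i$. Let $\mathcal F$ be the longest prefix with $\psi(\mathcal F)\min_{i\in\mathcal F}\sigma_i\ge S/(6p)$. Move $\mathcal F$ from $\mathcal A$ to $\mathcal B$, keeping its weights.
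> 3. Return $(\psi,\mathcal B)$.

**Estimating the scores.** We estimate $\|M^pa_i\|^2$ by averaging $\langle a_i,M^pu\rangle^2$ over $11p$ fresh standard Gaussian vectors $u$, shared by all $i$. We estimate $\|a_i\|^2$ in the same way. A multiplication by $M$ takes two passes, so a round of estimates takes $O(p^2)$ passes. The whole method stores $O(m+n)$ numbers and performs $O(m+n)$ other operations per pass on average.

**Proposition 4 (Guarantee of `PACK`).** Let $p\ge\max\{3,\log_2m\}$. With probability $1-O(mp^2e^{-p})$, `PACK` makes $O(p^4)$ passes and its output satisfies:

1. $0\le\psi_i\le c_i$ for all $i\in\mathcal L$, and $\psi_i=c_i$ for $i\notin\mathcal B$.
2. $\sum_{i\in\mathcal L}\psi_ia_ia_i^\top\preceq9p\,I$.
3. Whenever $\nu\in\mathbb R_+^{\mathcal L}$ and $\lambda,\gamma\ge0$ satisfy
$$\sum_i\nu_i(\langle a_i,u\rangle-1)_+\le\tfrac\lambda2\|u\|^2+\gamma\qquad\forall u,\tag{2}$$
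we have $\nu(\mathcal B)\le\lambda\big(336p\,\psi(\mathcal B)+28m^2\tau\big)+O(p^2)\gamma$.

Item 3 bounds the loss that any smooth weighting places on the frozen objectives in terms of $\psi(\mathcal B)$. We will show that $\psi(\mathcal B)$ sums to at most $2$ over the entire run.

## 4 Lower Bounds

The next result shows that the rate in Theorem 2 is optimal up to logarithms. It also shows that dropping either randomization or the optimal values costs a power of $m$, even at constant accuracy. The *gap* of an objective is its value at the output minus its minimum.

**Theorem 5 (Lower Bounds).** In sufficiently high dimension, each method below fails as stated on some smooth, convex, aligned instance with $x_0=0$ and $R=2$.

**(a)** A randomized method that knows the optimal values and makes fewer than $k$ passes leaves a $1$-smooth objective with gap at least $1/(16k^2)$, with probability at least $\frac12$.

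**(b)** A deterministic method that knows the optimal values and makes fewer than $m$ passes leaves gap at least $\frac12$ in an objective with $\frac12I\preceq\nabla^2f_j\preceq2I$. All objectives in this instance are quadratic.

**(c)** Let $m\ge2^{18}k^5$. A randomized method that is not given the optimal values and makes fewer than $k$ passes leaves a $10$-smooth objective with gap at least $\frac12$, with probability at least $\frac12$. This holds even if each pass returns all $m$ values and gradients.

Part (a) is classical. We include it because it follows from the construction for (c).

## 5 Conclusion

For aligned convex objectives with known optimal values, a single run matches the optimal rate of every weighting up to logarithmic factors. Our constants and logarithmic factors are large, and we have run no experiments, so a practical version remains to be found. Noisy gradients are also not covered. Finally, Theorem 5(c) concerns the simultaneous guarantee. It leaves open whether the optimal values can be dropped when one fixed weighting is strongly convex.

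## Appendix A. Related Work

### A.1 Aligned Objectives and Loss Weighting

The closest AMOO results are those of Kretzu et al. (2025). Given the optimal values, they bound the largest individual gap after $N$ steps by $O(\beta R^2/N)$ for $\beta$-smooth objectives and by $O(GR/\sqrt N)$ for $G$-Lipschitz ones. Taking $w=e_i$ in our results accelerates the first bound and recovers the second up to logarithms. The harder part of Theorem 2 is the bound for dense $w$, which bounds on individual gaps do not imply.

Gradient aggregation methods for conflicting objectives mainly target Pareto stationarity (Sener and Koltun, 2018; Hu et al., 2026; Chayti et al., 2026). Chen et al. (2024) rescale the objectives individually to reduce imbalance. FAMO (Liu et al., 2023) avoids the Jacobian and combines the normalized gradients $\nabla f_i/f_i$, as we do. These works do not compare against the best weighting.

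### A.2 Reweighting, Packing, and Acceleration

Jambulapati et al. (2023) compute a near-optimal row scaling of a matrix, after which a standard solver can be applied. Their scaling can be reused, whereas our method never produces a fixed weighting. Kelner et al. (2023) reweight at every iteration of an unaccelerated method for semi-random sparse recovery.

`PACK` builds on width-independent packing solvers (Allen-Zhu et al., 2016; Jambulapati et al., 2020) and on spectral filtering in robust statistics (Dong et al., 2019; Diakonikolas et al., 2022). The sketched scores, the trace-power potential and Lemma 8 come from that literature.

Our three-sequence form of Nesterov's acceleration follows Auslender and Teboulle (2006). For level and projection methods, see Lan (2015) and Devanathan and Boyd (2024). Inexact smoothness and its use for Hölder classes are due to Devolder et al. (2014) and Nesterov (2015). The function $\chi$ in Appendix B.5 is a version of the hard instances of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). What is new here is the budget scheme, which charges every change of weights to the acceleration potential, for all comparison weightings at once.

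## Appendix B. Proofs of Theoretical Results

### B.1 Assumptions & Consequences

Smoothness enters the analysis of each step only through the following lemma.

**Lemma 6.** Let the $f_i\ge0$ be convex and let $f_w$ be $(\beta,\gamma)$-smooth. Fix $y$, and put $b_i=f_i(y)$, $g_i=\nabla f_i(y)$ and $D_i(u)=f_i(y+u)-b_i-\langle g_i,u\rangle\ge0$. For all $u$,
$$\sum_iw_iD_i(u)\le\tfrac\beta2\|u\|^2+\gamma,\qquad\sum_iw_i(\langle g_i,u\rangle-b_i)_+\le\tfrac\beta2\|u\|^2+\gamma.$$

*Proof.* The first inequality is the definition. Since $f_i(y-u)\ge0$, we have $D_i(-u)\ge(\langle g_i,u\rangle-b_i)_+$. This gives the second. ∎

**Lemma 7.** Assume (2). If $Y\succeq0$ and $a_i^\top Ya_i\ge t>0$ for all $i\in\mathcal S$, then $\nu(\mathcal S)\le7\lambda\operatorname{tr}(Y)/t+14\gamma$.

*Proof.* Average (2) over $u\sim\mathcal N(0,Y/t)$. For $i\in\mathcal S$, the variable $\langle a_i,u\rangle$ is a centered Gaussian of variance at least one. Hence $\mathbb E(\langle a_i,u\rangle-1)_+\ge0.083>1/14$. Also $\mathbb E\|u\|^2=\operatorname{tr}(Y)/t$. ∎

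**Lemma 8.** If $0\preceq M'\preceq M$ and $k\ge1$ is an integer, then $\operatorname{tr}(M'^k)\le\operatorname{tr}(M'M^{k-1})$.

*Proof.* Write $M'=M^{1/2}Q^2M^{1/2}$ with $0\preceq Q\preceq I$. Then $M'$ and $QMQ$ have the same spectrum. For a unit eigenvector $e$ of $QMQ$ we have $\|Qe\|\le1$, so Jensen's inequality gives $\langle Qe,MQe\rangle^k\le\langle Qe,M^kQe\rangle$. Summing over an eigenbasis yields $\operatorname{tr}(M'^k)\le\operatorname{tr}(Q^2M^k)=\operatorname{tr}(M'M^{k-1})$. ∎

### B.2 Proof of Proposition 4

Call an estimate *accurate* if it lies between half and twice its target. By the chi-squared Chernoff bound, each estimate is inaccurate with conditional probability at most $2e^{-p}$. We show below that there are $O(p^2)$ rounds as long as all estimates are accurate. The probability and pass bounds follow, so we assume accuracy from now on.

Let
$$Z=\operatorname{tr}M^{2p+1}=\sum_{i\in\mathcal A}\psi_i\|M^pa_i\|^2,$$
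so that $S/2\le Z\le2S$. Thus $Z\le4$ when a level ends, and $Z>1$ whenever a prefix is frozen. After step 1 we have $\operatorname{tr}M\le1$, so $Z\le4$ then as well.

**Items 1 and 2.** Doubling the weights at most doubles each eigenvalue of $M$. Just after any doubling, therefore, $Z\le2^{2p+3}$ and $\|M\|\le3$. Each nonzero final weight $\psi_i$ appears in one of these $2p+2$ matrices. Item 2 follows, since $3(2p+2)\le9p$. Item 1 holds because $2^{2p+2}\tau=4$.

**The number of rounds.** Number $\mathcal A$ in sorted order and let $\Psi_j=\psi_1+\dots+\psi_j$. The active weights lie in $[\tau,4]$, so
$$\sum_j\psi_j/\Psi_j\le1+\ln(4m/\tau)\le3p.$$
Every $j$ beyond $\mathcal F$ has $\sigma_j<S/(6p\Psi_j)$, where we take $\mathcal F$ empty if no prefix qualifies. These indices contribute at most $S/2$ to $S$. Hence $\mathcal F$ is nonempty and
$$\sum_{i\in\mathcal F}\psi_i\|M^pa_i\|^2\ge S/4\ge Z/8.$$
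By Lemma 8, removing $\mathcal F$ reduces $Z$ to at most $\frac78Z$. Each level therefore has $O(p)$ rounds, and there are $O(p^2)$ in total.

**Item 3.** Indices frozen in step 1 have $\|a_i\|^2\ge1/(4m\tau)$. Apply Lemma 7 with $Y$ the orthogonal projection onto the span of the $a_i$, whose trace is at most $m$. These indices have $\nu$-mass at most $28\lambda m^2\tau+14\gamma$.

For a later frozen set $\mathcal F$, take $Y=M^{2p}$. Since $M$ has rank at most $m$ and $Z>1$, Hölder's inequality gives
$$\operatorname{tr}Y\le m^{1/(2p+1)}Z^{2p/(2p+1)}\le2Z.$$
Each $i\in\mathcal F$ has $a_i^\top Ya_i\ge\sigma_i/2\ge Z/(24p\,\psi(\mathcal F))$. Lemma 7 gives $\nu(\mathcal F)\le336\lambda p\,\psi(\mathcal F)+14\gamma$. Summing over the $O(p^2)$ disjoint frozen sets proves item 3. ∎

### B.3 Proof of Theorem 2

We first show that the objectives stay within their budgets. We then bound the total increase of the budgets under an arbitrary weighting.

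Since $T=O(Np^4)$, a sufficiently large $C$ ensures that $p\ge3$, that
$$(2T+1)\,m\,2^{-p}\le\tfrac12,\tag{3}$$
and that all $T$ calls to `PACK` succeed with probability at least $1-\delta$. We work on this event, which does not depend on $w$. The number of passes is $O(Tp^4)=O(Np^8)$. Note that (3) implies $p\ge\log_2m$, $\ Tm^2\tau\le1$ and $\ln(1/\alpha)\le\ln T\le p$.

**Lemma 9 (Budgets are respected).** Throughout the run, $f_i(x)\le U_i$ for all $i$, and $\psi(\mathcal L)\le2$. Moreover, summing over iterations,
$$\sum_t\psi_t(\mathcal B_t)\le2,\qquad\sum_t\|h_t\|^2\le4\eta.$$

*Proof.* Define
$$P=\sum_i\Big(\frac{f_i(x)}{U_i}\Big)^p,\qquad W=\frac{\|z-x_\star\|^2}{2R^2},\qquad H=\frac{\|h\|^2}\eta.$$
By construction $U_i=0$ implies $f_i(x)=0$, so $P$ is finite. Fix an iteration and consider the convex function
$$\Gamma(u)=\sum_{i\in\mathcal L}\psi_i\,(f_i(u)/b_i)^p.$$
At $y$ it has value $\psi(\mathcal L)$ and subgradient $-h/\eta$. We have $\psi_i\le(b_i/V_i)^p$, $\ V_i^p\ge(1-\alpha)U_i^p$ and $V_i\ge2\xi_i$. Hence
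$$(1-\alpha)\Gamma(x)\le P,\qquad\Gamma(x_\star)\le m2^{-p}.$$
An index with $V_i=0$ has $f_i(x)=f_i(x_\star)=0$ and contributes to neither left side.

Since $(1-\alpha)x+\alpha x_\star-y=\alpha(x_\star-z)$, convexity gives
$$\psi(\mathcal L)+\tfrac\alpha\eta\langle h,z-x_\star\rangle\le P+m2^{-p}.$$
Also $W^+-W=\frac\alpha\eta\langle h,z-x_\star\rangle+\frac H2$ and $\sum_{\mathcal L}\psi_is_i=-H$. Together these yield
$$W^++\sum_{i\in\mathcal L}\psi_i(1+s_i)+\tfrac H2\le W+P+m2^{-p}.$$
By item 2 of Proposition 4, $\sum_{\mathcal L}\psi_is_i^2\le9p^3\|h\|^2/\rho^2=H/2$. Applying $1+s\ge\frac12-\frac{s^2}2$ on $\mathcal L\setminus\mathcal G$, we obtain
$$W^++\sum_{i\in\mathcal G}\psi_i(1+s_i)+\tfrac12\psi(\mathcal L\setminus\mathcal G)+\tfrac H4\le W+P+m2^{-p}.\tag{4}$$
Step 6 guarantees $P^+\le\sum_{\mathcal G}\psi_i(1+s_i)+m2^{-p}$. Since $\mathcal B\subseteq\mathcal L\setminus\mathcal G$,
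$$W^++P^++\tfrac12\psi(\mathcal B)+\tfrac H4\le W+P+2m2^{-p}.$$
Initially $W+P\le\frac12+m2^{-p}$. Telescoping and (3) give both summed bounds. They also give $P\le1$ at all times, so $f_i(x)\le U_i$. Finally, the right side of (4) is at most $1$, and $1+s_i\ge\frac12$ on $\mathcal G$. Thus $\psi(\mathcal L)\le2$. ∎

**Lemma 10 (Raises are cheap).** In each iteration there is a vector $E\in\mathbb R_+^m$ such that
$$U_i^+\le\max\{(1-\tfrac\alpha{2p})U_i,\ 3\xi_i\}+E_i\qquad\forall i,$$
and, whenever $f_w$ is $(\beta,\gamma)$-smooth,
$$\langle w,E\rangle\le101\beta p^2\|h\|^2+4\beta\rho^2\big(336p\,\psi(\mathcal B)+28m^2\tau\big)+O(p^2)\gamma.$$

*Proof.* Write $D_i=D_i(h)$, so that $f_i(x^+)=b_i+\langle g_i,h\rangle+D_i$. Define
$$E_i=8D_i+2(\langle g_i,h\rangle-b_i)_++\begin{cases}0,&i\notin\mathcal L,\\4b_i,&i\in\mathcal L\setminus\mathcal G,\\\frac8pb_i(s_i^2-\frac\alpha4)_+,&i\in\mathcal G.\end{cases}$$
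For the first claim it suffices to show $U_i^+\le(1+\frac\alpha{2p})V_i+E_i$.

If $i\notin\mathcal G$, this follows from
$$2f_i(x^+)=4b_i+2(\langle g_i,h\rangle-b_i)+2D_i,$$
together with $4b_i\le V_i$ for $i\notin\mathcal L$.

If $i\in\mathcal G$, then $c_i=\psi_i\le2$ by Lemma 9. The cap $4$ is therefore inactive, and $\psi_i=(b_i/V_i)^p$. The second entry of the maximum in step 6 equals
$$V_i\,\big(1+s_i/p+D_i/b_i\big)(1+s_i)^{-1/p}.$$
For $|s|\le\frac12$ we have $s-\ln(1+s)\le s^2$, and so $(1+s/p)(1+s)^{-1/p}\le e^{s^2/p}\le1+2s^2/p$. Since $V_i<4b_i$, the displayed quantity is at most $V_i(1+2s_i^2/p)+8D_i$. Now use $s_i^2\le\frac\alpha4+(s_i^2-\frac\alpha4)_+$.

We turn to $\langle w,E\rangle$. By Lemma 6, the first two terms of $E$ contribute at most $5\beta\|h\|^2+10\gamma$. For $r>0$, the second inequality of Lemma 6 with $u=\pm2ph/r$ gives
$$Q(r):=\sum_{i\in\mathcal L:\,|s_i|\ge r}w_ib_i\le\frac{4\beta p^2\|h\|^2}{r^2}+2\gamma.$$
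The last term of $E$ splits into three parts.

- Indices with $|s_i|>\frac12$ contribute at most $4Q(\frac12)\le64\beta p^2\|h\|^2+8\gamma$.
- Indices in $\mathcal G$ contribute at most
$$\frac8p\int_{\sqrt\alpha/2}^{1/2}2r\,Q(r)\,dr\le32\beta p\ln(1/\alpha)\|h\|^2+4\gamma\le32\beta p^2\|h\|^2+4\gamma.$$
- Indices in $\mathcal B$ contribute $4\sum_{\mathcal B}w_ib_i$. Lemma 6, applied to $\rho u$, shows that (2) holds with $\nu_i=w_ib_i$ and $\lambda=\beta\rho^2$. Item 3 of Proposition 4 bounds this part.

Adding these bounds proves the lemma. ∎

*Proof of Theorem 2.* Let $f_w$ be $(\beta,\gamma)$-smooth. By Lemmas 9 and 10,
$$\sum_t\langle w,E_t\rangle\le\beta\eta\big(404p^2+72p^3(672p+28)\big)+O(Tp^2)\gamma\le\frac{\beta R^2}{2N^2}+O(Np^6)\gamma,$$
where we used $\eta=R^2/(160000N^2p^4)$. Since $(1-\frac\alpha{2p})^T\le1/(4N^2)$, iterating the first claim of Lemma 10 gives
$$f_i(\hat x)\le U_i\le\frac{f_i(x_0)}{2N^2}+3\xi_i+\sum_tE_{t,i}.$$
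Adding the two inequalities of Lemma 6 at $y=x_\star$ and $u=x_0-x_\star$ gives
$$f_w(x_0)\le2\langle w,\xi\rangle+\beta R^2+2\gamma.$$
Multiply the bound on $f_i(\hat x)$ by $w_i$, sum over $i$, and substitute the other two displays. ∎

### B.4 Proof of Corollary 3

**(a)** By convexity, the linearization error of $f_w$ over a displacement $u$ is at most $L\|u\|^{1+q}$. For every $r>0$, this is at most $Lr^{q-1}\|u\|^2+Lr^{1+q}$. So $f_w$ is $(2Lr^{q-1},Lr^{1+q})$-smooth. Take $r=RN^{-3/2}$ in Theorem 2.

**(b)** Theorem 2 and Definition 1 give $\mathrm{dist}(\hat x,X_\star)^2\le2\kappa_\star R^2/N^2$. Hence $N=\lceil\sqrt{8\kappa}\rceil$ halves the distance bound. Run the algorithm $K$ times, with failure probability $\delta/K$ each.

**(c)** Choose $w\in\Delta_m$ with $\nabla^2f_w(x_\star)\succeq\mu_\star I$. Then $\beta_w\le\beta$. Let $r=\|x-x_\star\|$ and $r_i=\|x-x_\star\|_{\nabla^2f_i(x_\star)}\le\sqrt\beta r$. Self-concordance gives $f_i(x)\ge r_i^2/(2+2M_fr_i)$ (Nesterov, 2018, Theorem 5.1.8 and Lemma 5.1.5). Therefore
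$$f_w(x)\ge\frac{\mu_\star r^2}{2(1+M_f\sqrt\beta r)}.$$
The right side increases with $r$. So a run with radius $R_j=2^{-j}R$ and
$$N_j=\Big\lceil\big(8\beta(1+M_f\sqrt\beta R_j)/\mu_\star\big)^{1/2}\Big\rceil$$
ends within $R_j/2$ of $x_\star$. Summing $N_j$ over $j<K$ gives the claim.

**(d)** Let $r_i(x)$ be $|\langle A_i,x\rangle-b_i|$ for equations and $(\langle A_i,x\rangle-b_i)_+$ for inequalities. Take $f_i=r_i^2/2$, so that a pass costs $O(\mathrm{nnz}(A))$. For $w_i=D_{ii}^2/\|DA\|^2$ we have $\beta_w\le1$ and $f_w\ge\mathrm{dist}(\cdot,X_\star)^2/(2\kappa)$. Thus $\kappa_\star\le\kappa$.

To obtain a radius, let $r=\max_ir_i(x_0)/\|A_i\|$. Since $w_i\|A_i\|^2\le1$,
$$r\le\mathrm{dist}(x_0,X_\star)\le\sqrt{m\kappa}\,r.$$
If $r>0$, apply (b) with $R=\sqrt{m\kappa}\,r$ and $K+\lceil\log_2\sqrt{m\kappa}\rceil$ runs. ∎

### B.5 Proof of Theorem 5

**A hard function for (a) and (c).** We let every pass return all values and gradients at its point, and treat the output as query number $k$. The space has $m$ coordinates $x_1,\dots,x_m$, followed by $k$ blocks of $n'$ coordinates. Let $v_t$ be a uniformly random coordinate vector in block $t$, independently for each $t$. With $\theta=\frac12k^{-3/2}$, define
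$$\ell_t(x)=\tfrac\theta4\big((2k+1-t)\theta-\langle v_t,x\rangle\big),\qquad\varphi_t(x)=\max\{0,\ 2\|x\|-4,\ \ell_1(x),\dots,\ell_t(x)\}.$$
Let $\chi_t(x)=\min_{x'}\{\varphi_t(x')+\frac12\|x-x'\|^2\}$ and $\chi=\chi_k$. As the Moreau envelope of a nonnegative $2$-Lipschitz convex function, $\chi$ is nonnegative, convex, $1$-smooth and $2$-Lipschitz. It satisfies $\varphi_k-2\le\chi\le\varphi_k$. In particular, it vanishes at $\bar v=k^{-1/2}\sum_tv_t$ and at $\bar v+e_i$ for every $i\le m$.

*Claim.* Suppose that $\|x\|>7$, or that $|\langle v_s,x\rangle|\le\theta/4$ for all $s\ge t$. Then $\chi$ and $\chi_t$ have the same value and gradient at $x$, and $\chi(x)\ge1/(16k^2)$.

Let $x'$ attain the minimum defining $\chi_t(x)$. Since $\varphi_k\ge\varphi_t$, it suffices to show $\varphi_k(x')=\varphi_t(x')\ge1/(16k^2)$. If $\|x\|>7$, then $\|x'\|>5$ and the norm term dominates. In the other case, optimality gives
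$$x'=\frac{x+\frac\theta4\sum_{s\le t}\pi_sv_s}{1+c}$$
for some $c\ge0$ and $\pi_s\in[0,1]$. So $|\langle v_s,x'\rangle|\le\theta/2$ for $s\ge t$. Hence $\ell_s(x')\le\ell_t(x')$ for $s>t$, and $\ell_t(x')\ge k\theta^2/4=1/(16k^2)$. This proves the claim.

**Part (a).** Let all objectives equal $\chi$. Consider a reference run in which query $t$ is answered using $\chi_t$. Its $t$-th query is independent of $v_t,\dots,v_k$. A point of norm at most $7$ has at most $784/\theta^2$ coordinates exceeding $\theta/4$ in absolute value. For large $n'$, all $k$ queries therefore satisfy the hypothesis of the claim with probability at least $\frac34$. On this event the real and reference runs coincide, and the gap is at least $1/(16k^2)$. Averaging fixes the instance.

**Part (c).** Let $\Lambda_{a,b}$ be the convex, nondecreasing $C^1$ function that is constant on $(-\infty,a]$, quadratic on $[a,b]$ and the identity on $[b,\infty)$. Put $\omega=1/(32k^2)$, draw $J\in[m]$ uniformly and independently, and set
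$$f_i(x)=\Lambda_{0,\omega}(\chi(x)-x_i)\quad(i\ne J),\qquad f_J(x)=\Lambda_{-1,0}(\chi(x)-x_J).$$
These functions are smooth and convex, and all are minimized at $\bar v+e_J$, which has norm $\sqrt2$. The function $f_J$ has minimum $-\frac12$ and smoothness constant at most $3^2+1=10$.

In the reference run, answer query $t$ using $\Lambda_{0,\omega}(\chi_t(x)-x_i)$ for every $i$. This run is independent of $J$. As before, its queries satisfy the hypothesis of the claim with probability at least $\frac34$. The probability that some query of norm at most $7$ has $x_J>\omega$ is at most $49k/(\omega^2m)<\frac14$. A query of larger norm has $\chi(x)-x_J\ge\|x\|-6>1$.

So with probability at least $\frac12$, every query satisfies the claim and has $\chi(x)-x_J\ge\omega$. On that range the two functions $\Lambda$ agree in value and derivative. The real and reference runs then coincide, and $f_J$ is positive at the output. Averaging again fixes the instance.

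**Part (b).** Let $n\ge2m$ and $f_i(x)=\frac12\|A_ix-e\|^2$, where $A_i:\mathbb R^n\to\mathbb R^n\times\mathbb R$ and $e=(0,1)$. Stack the $A_i$ into a matrix $A$ and let $b=(e,\dots,e)$. A pass can be simulated by at most two products with $A$, or by one with $A$ and one with $A^\top$.

An adversary answers these products while defining $A$ gradually. It maintains a subspace $V$ on which $A$ is defined, a point $\bar x\in V$, the span $Y$ of the vectors submitted to $A^\top$, and a set $\mathcal S\subseteq[m]$. Initially all are zero or empty. The invariants are:

1. $A_iv=(v,0)$ for all $v\in V$ and $i\notin\mathcal S$.
2. Restriction to the blocks in $\mathcal S$ is injective on $Y$.
3. $b-A\bar x\perp Y$.

Let $v\perp V$ be a unit vector and $\ell$ a linear functional on $Y$. By invariant 2, the adversary can choose the blocks of $Av$ in $\mathcal S$ so that $\langle Av,y\rangle=\ell(y)$ on $Y$, while keeping invariant 1. Call this *extending to $v$ with $\ell$*.

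For a product with $A$ outside $V$, the adversary extends to the new direction with $\ell=0$.

For a product $A^\top y$ with $y\notin Y$, it adds $y$ to $Y$. The kernel in invariant 2 now has dimension at most one, so adding at most one index to $\mathcal S$ restores that invariant. Put $\zeta=1/(4\sqrt m)$. The adversary extends to a fresh unit vector $v$ with $\ell=\langle b-A\bar x,\cdot\rangle/\zeta$, and replaces $\bar x$ by $\bar x+\zeta v$. This restores invariant 3. Note that $\ell$ vanishes on the old $Y$.

Every product $A^\top y$ is answered by $(A|_V)^\top y$. This answer stays correct, because each direction added later has image orthogonal to $y$.

When the method stops, the adversary extends with $\ell=0$ until $V$ contains the output $\hat x$ and has dimension $n-1$. This is possible because the passes and the output add at most $2m-1$ dimensions. For a unit vector $u\perp V$, it sets $Au=b-A\bar x$, which is orthogonal to $Y$.

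Now $x_\star=\bar x+u$ is a zero of every objective. Also $\|\bar x\|\le\frac14$, so $\|x_\star\|\le2$. Since $|\mathcal S|<m$, there is some $j\notin\mathcal S$. For this index,
$$A_j(v+tu)=(v-t\bar x,\ t)\qquad(v\in V,\ t\in\mathbb R).$$
The singular values of $A_j$ therefore lie in $[\frac34,\frac54]$, which gives the Hessian bounds. Finally, $A_j\hat x-e=(\hat x,-1)$, so $f_j(\hat x)\ge\frac12$. ∎
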